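# THE NUMBER OF MULTIPLIERS IN DUALITY FOR COUPLED FRACTIONAL MINIMAX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finitely many fractional minimax problems are linked by letting the optimal value of problem $r$ enter the numerator of problem $s$, monotonically and with contraction ratio at most $\lambda_{sr}<1$. We study the Lagrangian duals that separate the problems by giving each link a multiplier from a finite-dimensional space of smooth functions, chosen before the data. If the links contain a cycle, the least dimension that excludes a duality gap for all data is exactly the least positive even integer not below $d$, where the matrix $(\lambda_{sr}^d)$ has spectral radius one. Polynomials attain this bound, and no convexity is needed. For bi-affine data on polytopes or compact strictly feasible spectrahedra, with fixed bounds on the ratios and denominators, a sparse sum-of-squares dual has no gap at degree $d+O(\log(d+2))$, while every degree below $d$ can fail.

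2020 *Mathematics subject classification*: 90C32, 90C46, 90C47, 90C22, 91A15.

## 1. Introduction

Chandra and Kumar [5] considered the minimization of $\max_y f(x,y)/h(x,y)$. They observed that the dual of Yadav and Mukherjee [19], which uses an ordinary Lagrangian, can have a gap. Their first remedy makes the objective value $v$ a variable of the dual. Once $v$ is a variable, it can also be passed to another problem of the same kind. The resulting systems include Shapley's stochastic games [15] and dynamic minimax problems with a ratio criterion. They are in general not quasiconvex, and the ordinary Lagrangian fails again.

A classical response is to replace linear multipliers by functions [16]. This raises a quantitative question: how many multipliers must each link carry? The purpose of this paper is to answer it exactly, for monotone contractive links. Let $d$ solve $\rho\big((\lambda_{sr}^d)\big)=1$, where $\rho$ is the spectral radius, and let $D^*$ be the least positive even integer with $D^*\ge d$. We prove the following.

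* Polynomial multipliers of degree $D^*$ leave no gap, for arbitrary continuous data on compact sets (Theorem 3.1).
* No smaller family of smooth, data-independent multipliers has this property when there is a cycle. In a strongly connected system, one link with fewer than $D^*$ multipliers already permits a gap, however large the finite-dimensional spaces on the other links (Theorem 3.2).
* For polynomial multipliers of degree at most $d/2$, the gap in an explicit family of examples stays bounded away from zero as the number of problems grows (Theorem 3.3).
* For bi-affine data on polytopes or compact strictly feasible spectrahedra, a sparse semidefinite dual is exact at asymptotically the same degree (Theorem 3.4).

The number $d$ is the one that Mauldin and Williams [10] identified as the Hausdorff dimension of a graph-directed self-similar set. If each problem uses $b$ values and all ratios equal $\lambda$, then $d=\ln b/\ln(1/\lambda)$, whatever the number of problems.

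Our duals combine variable splitting [7] with sparse sum-of-squares relaxation [17]. The standard convergence theorem for sparse relaxations [9] is asymptotic and assumes the running intersection property. Our graph is arbitrary. Wald and Globerson [18] proved tightness of relaxations that match only means and variances, for certain convex-decomposable models. For games, Laraki and Lasserre [8] gave convergent hierarchies, and Shah and Parrilo [14] gave an exact semidefinite program for single-controller games. Other convex formulations cover regularized robust decision processes [6], polyhedral ones [20] and turn-based games [4]. We know of no earlier determination of the number of multipliers. We claim no improvement in running time, since concurrent games can be approximated in polynomial time [21].

Three ingredients are borrowed. Even powers serve as substitutes for a norm in [11]. Moment inequalities of the type used in Theorem 3.1 are familiar from recursive distributional equations [1]. Kronecker products of matrix inequalities appear in [2].

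Section 2 formulates the problem. Section 3 presents two dual models and proves the theorems, and Section 4 treats special cases.

## 2. Problem Formulation and Preliminaries

A *pattern* is an $N\times N$ matrix $\Lambda=(\lambda_{sr})$ with $0\le\lambda_{sr}<1$. Call $(s,r)$ a *link* if $\lambda_{sr}>0$, and put $R(s)=\{r:\lambda_{sr}>0\}$ and $\lambda=\max\lambda_{sr}$.

A *system with pattern* $\Lambda$ consists, for each node $s$, of nonempty compact sets $X_s,Y_s$ and continuous functions $f_s,h_s,p_{sr}$ $(r\in R(s))$ on $X_s\times Y_s$ such that

$$h_s>0,\qquad p_{sr}\ge0,\qquad \sum_{r\in R(s)}p_{sr}/\lambda_{sr}\le h_s. \tag{1}$$

For $u=(u_r)_{r\in R(s)}$ define

$$T_s(u)=\min_{x\in X_s}\max_{y\in Y_s}\frac{f_s(x,y)+\sum_r p_{sr}(x,y)u_r}{h_s(x,y)}.$$

By (1), $T_s$ is nondecreasing and

$$|T_s(u)-T_s(u')|\le\max_{r\in R(s)}\lambda_{sr}|u_r-u'_r|, \tag{2}$$

where an empty maximum is zero. Hence the equations $v_s=T_s((v_r)_{r\in R(s)})$ have a unique solution $v^*$. We abbreviate them to $v=T(v)$. Given $\alpha\in R^N$, the primal problem is

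$$\text{(CP)}\qquad \min\ \alpha^Tv\quad\text{subject to } v=T(v).$$

When $\alpha\ge0$, the constraint may be relaxed to $v\ge T(v)$, since this implies $v\ge v^*$. Thus (CP) asks for decisions $x_s$ that minimize a weighted sum of guaranteed ratios.

For $t>0$ write $\Lambda^{(t)}=(\lambda_{sr}^t)$, and define

$$d=d(\Lambda)=\inf\{t>0:\rho(\Lambda^{(t)})\le1\},\qquad D^*(\Lambda)=\max\{2,\,2\lceil d/2\rceil\}.$$

The function $t\mapsto\rho(\Lambda^{(t)})$ is continuous, and $\Lambda^{(t+t')}\le\lambda^{t'}\Lambda^{(t)}$ entrywise. Therefore

$$\rho(\Lambda^{(t)})\le1\iff t\ge d,\qquad\text{and}\qquad \rho(\Lambda^{(t)})\le\lambda^{t-d}\ \text{ for } t>d. \tag{3}$$

Write $\Lambda_C$ for the principal submatrix on a set $C$ of nodes. Then $d(\Lambda)$ is the maximum of $d(\Lambda_C)$ over the strongly connected components $C$. We shall use the Perron–Frobenius theorem: an irreducible nonnegative matrix has positive left and right eigenvectors for its spectral radius.

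Two lemmas will be needed.

**LEMMA 2.1.** *Let $W_1,\dots,W_m$ be finite-dimensional spaces of $C^\infty$ functions on $R$, and let $I$ be an interval with nonempty interior. There are an open interval $J\subset I$ and a point $c\in J$ with the following property. If $q\in W_i$ is not constant on $J$, then $q-q(c)$ has a zero of order at most $\dim W_i$ at $c$.*

PROOF. Let $V_i$ be spanned by $W_i$ and the constants. Choose $J$ to minimize $\sum_i\dim(V_i|_J)$. A basis $g_1=1,g_2,\dots,g_k$ of $V_i|_J$ is then linearly independent on every subinterval of $J$.

Suppose its Wronskian vanishes on a subinterval. Take the least $l$ such that the Wronskian of $g_1,\dots,g_{l+1}$ vanishes identically there. On a smaller interval the Wronskian of $g_1,\dots,g_l$ has no zeros. There $g_{l+1}$ solves the regular linear differential equation of order $l$ whose fundamental system is $g_1,\dots,g_l$. This contradicts independence.

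So each of the $m$ Wronskians is nonzero on a dense open subset of $J$. Take $c$ in all of these subsets. A nonzero member of $V_i|_J$ vanishes at $c$ to order at most $k-1\le\dim W_i$. ∎

**LEMMA 2.2.** *For even $k\ge2$, the form*

$$2k^2t^{2k-2}(t-\xi)(t-\eta)+9k^2(\xi^{2k}+\eta^{2k})-t^{2k}$$

*is a sum of squares.*

PROOF. Put $t=1$, and write $P\succeq Q$ if $P-Q$ is a sum of squares of polynomials of degree at most $k$. Nonnegative polynomials in one variable are sums of squares. Hence $k(1-\xi)+\xi^k-1$ is a sum of squares of degree $k$, as is the same polynomial in $\eta$. Multiplication gives

$$k^2(1-\xi)(1-\eta)\succeq1-k(1-\xi)\eta^k-k(1-\eta)\xi^k-\xi^k\eta^k.$$

Also

$$k(1-\xi)\eta^k\preceq\tfrac1{16}(1-\xi)^2+4k^2\eta^{2k}\preceq\tfrac14+\tfrac14\xi^{2k}+4k^2\eta^{2k},$$

the symmetric inequality holds, and $\xi^k\eta^k\preceq\frac12(\xi^{2k}+\eta^{2k})$. Therefore

$$2k^2(1-\xi)(1-\eta)\succeq1-(8k^2+\tfrac32)(\xi^{2k}+\eta^{2k}).$$

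Since $8k^2+\frac32\le9k^2$, homogenizing completes the proof. ∎

## 3. Duality

**MODEL I.** Fix a compact interval $I$ containing every $v_s^*$. For each link fix a finite-dimensional space $W_{sr}$ of continuous functions on $R$. Node $s$ receives its own copy $u_r\in I$ of each value it uses, and the requirement that this copy equal $v_r$ is priced by some $q_{sr}\in W_{sr}$. Put

$$\ell_{s,u}(q)=\sum_{r\in R(s)}q_{sr}(u_r)-\sum_{t:\,s\in R(t)}q_{ts}(T_s(u)).$$

The first dual is

$$\text{(D1)}\qquad \sup_q\ \theta(q),\qquad \theta(q)=\sum_{s=1}^N\ \min_{u\in I^{R(s)}}\{\alpha_sT_s(u)+\ell_{s,u}(q)\}.$$

The function $\theta$ is concave and is evaluated one node at a time. Substituting $v^*$ gives weak duality, $\theta(q)\le\alpha^Tv^*$. Linear $q_{sr}$ give the ordinary Lagrangian. Constants cancel, so polynomials of degree $D$ amount to $D$ multipliers per link.

Call a family of finitely supported probability measures $\mu_s$ on $I^{R(s)}$ *consistent* if

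$$\int q(u_r)\,d\mu_s=\int q(T_r(u))\,d\mu_r\qquad\text{for every link }(s,r)\text{ and every }q\in W_{sr}. \tag{4}$$

Then

$$\sup\text{(D1)}=\min\Big\{\sum_s\alpha_s\int T_s\,d\mu_s:\ (\mu_s)\text{ consistent}\Big\}. \tag{5}$$

Indeed, let $K$ be the sum over $s$ of the convex hulls of $\{(\alpha_sT_s(u),\ell_{s,u}):u\in I^{R(s)}\}$. This is a compact convex set in a finite-dimensional space, and $\theta(q)=\min_{(a,\ell)\in K}(a+\ell(q))$. The minimax theorem for a bi-affine function on closed convex sets, one of them bounded [13, Corollary 37.3.2], gives $\sup\theta=\min\{a:(a,0)\in K\}$. This is (5).

**THEOREM 3.1.** *Let every $W_{sr}$ contain the monomials of degrees $1,\dots,D^*(\Lambda)$. Then (CP) and (D1) have equal values, for every system with pattern $\Lambda$ and every $\alpha$.*

PROOF. Put $D=D^*(\Lambda)$ and let $(\mu_s)$ be consistent. Write

$$w_r=u_r-v_r^*,\qquad e_s=T_s(u)-v_s^*,\qquad m_s=\int e_s^D\,d\mu_s.$$

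By (5) it suffices to prove that all $m_s$ vanish. By (4), $\int w_r^j\,d\mu_s=\int e_r^j\,d\mu_r$ for every link and every $j\le D$.

Suppose that $Z=\{s:m_s>0\}$ is nonempty. In the graph induced on $Z$, choose a strongly connected component $C$ with no link to $Z\setminus C$. Let $s\in C$. On the support of $\mu_s$ we have $w_r=0$ for $r\notin C$, so (2) gives

$$e_s^D\le\max_{r\in C\cap R(s)}(\lambda_{sr}w_r)^D\le\sum_{r\in C\cap R(s)}(\lambda_{sr}w_r)^D. \tag{6}$$

Integration yields $m_C\le\Lambda_C^{(D)}m_C$. In particular $\Lambda_C$ is nonzero and irreducible. Multiplying by a left Perron vector shows that $\rho(\Lambda_C^{(D)})\ge1$. If $D>d$, this already contradicts (3).

In the remaining case $D=d$, (3) gives $\rho(\Lambda_C^{(D)})=1$. The same multiplication then forces equality in (6) at every support point. At such a point at most one $w_r$ is nonzero and, since $T_s$ is nondecreasing, $e_s=\sum_r\lambda_{sr}w_r$. Thus the means $g_s=\int e_s\,d\mu_s$ satisfy $g_C=\Lambda_Cg_C$.

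Some $s\in C$ has at least two successors in $C$, since otherwise every row sum of $\Lambda_C^{(D)}$ would be below one. Consider any such $s$. Each successor $r\in C$ has $w_r\neq0$ at some support point of $\mu_s$, because $m_r>0$. Suppose two support points had $w_r=z>0$ and $w_{r'}=-z'<0$ respectively, with $r\ne r'$. The values of $T_s$ at these points would differ by $\lambda_{sr}z+\lambda_{sr'}z'$, which violates (2). Hence all nonzero values of all the $w_r$ on the support of $\mu_s$ have one sign. The means $g_r$, $r\in C\cap R(s)$, are therefore nonzero and of one sign.

It follows that $|g_C|=\Lambda_C|g_C|$ and $g_C\ne0$. Multiplying by a left Perron vector gives $\rho(\Lambda_C)=1$. But then $\rho(\Lambda_C^{(D)})\le\lambda^{D-1}<1$, a contradiction. ∎

The next theorem is the converse. It allows any smooth multipliers, and different ones on different links.

**THEOREM 3.2.** *Let $I$ have nonempty interior, and let all $W_{sr}$ be finite-dimensional spaces of $C^\infty$ functions. Suppose that a strongly connected component $C$ contains a link $(s_0,r_0)$ with*

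$$\dim W_{s_0r_0}<D^*(\Lambda_C).$$

*Then there is a system with pattern $\Lambda$ and $v^*\in I^N$ for which (CP) and (D1), with $\alpha=(1,\dots,1)$, have different values. Its data are affine, its sets $X_s,Y_s$ are polytopes, and $h_s=1$.*

PROOF. Take $J$ and $c$ from Lemma 2.1 for the spaces $W_{sr}$. Let every $Y_s$ be a point and let $h_s=1$. For $s\in C$ put

$$X_s=\Big\{x\in R_+^{R(s)\cap C}:\sum_r x_r\le1\Big\},\qquad p_{sr}=\lambda_{sr}x_r\ \ (r\in R(s)\cap C).$$

Let the remaining $X_s$ be points, let the remaining $p_{sr}$ be zero, and put $f_s=c(1-\sum_rp_{sr})$. Then $T_s=c$ for $s\notin C$, while

$$T_s(u)=c+\min\Big\{0,\ \min_{r\in R(s)\cap C}\lambda_{sr}(u_r-c)\Big\}\qquad(s\in C).$$

So $v^*=(c,\dots,c)$.

For the moment retain only the nodes and links inside $C$, and restrict all $u_r$ to $J$. Then $T_s(u)\in J$. Let $E$ be the direct sum, over these links, of the spaces $\{(q-q(c))|_J:q\in W_{sr}\}$. Regard $\ell_{s,u}$ as a linear functional on $E$. We claim that

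$$q\in E\ \text{ and }\ \ell_{s,u}(q)\ge0\ \text{ for all } s,u\quad\Longrightarrow\quad q=0. \tag{7}$$

Suppose that $q\ne0$ satisfies these inequalities. Let $j\ge1$ be the least order of vanishing at $c$ among its components. This order is finite by Lemma 2.1. Write

$$q_{sr}(c-z)=b_{sr}z^j+o(|z|^j),\qquad b_r=\sum_sb_{sr}.$$

Not all $b_{sr}$ are zero. We test $\ell_{s,u}(q)\ge0$ at three kinds of points, with $z\downarrow0$:

* $u_r=c+z$ and the other coordinates equal to $c$;
* $u_r=c-z$ and the other coordinates equal to $c$;
* $u_r=c-z/\lambda_{sr}$ for every $r$.

The values of $T_s$ are $c$, $c-\lambda_{sr}z$ and $c-z$. We obtain, in turn,

$$(-1)^jb_{sr}\ge0,\qquad b_{sr}\ge\lambda_{sr}^jb_s,\qquad \sum_r\lambda_{sr}^{-j}b_{sr}\ge b_s. \tag{8}$$

*Case 1: $j$ is odd.* All $b_{sr}\le0$. Summing the third inequality over $s$ gives $\sum_{s,r}(\lambda_{sr}^{-j}-1)b_{sr}\ge0$. Hence all $b_{sr}$ vanish.

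*Case 2: $j$ is even and $j\le\dim W_{s_0r_0}$.* All $b_{sr}\ge0$. Since $j$ is a positive even integer below $D^*(\Lambda_C)$, we have $j<d(\Lambda_C)$, and so $\rho(\Lambda_C^{(j)})>1$. Summing the second inequality over $s$ gives $b_r\ge\sum_sb_s\lambda_{sr}^j$. Multiplying by a right Perron vector shows that every $b_r$ vanishes, and hence so does every $b_{sr}$.

*Case 3: $j$ is even and $j>\dim W_{s_0r_0}$.* Again all $b_{sr}\ge0$. By Lemma 2.1 and the choice of $j$, we have $q_{s_0r_0}=0$. The second inequality in (8) then gives $b_{s_0}=0$. Whenever $b_r=0$, every link $(s,r)$ has $b_{sr}=0$, and the same inequality gives $b_s=0$. By strong connectivity all $b_{sr}$ vanish.

Each case is contradictory, so (7) holds. By separation, the convex cone generated by the $\ell_{s,u}$ is the whole dual space of $E$. Choose $s_1\in C$ and a point $u^1$ with $T_{s_1}(u^1)<c$. There are then finitely many pairs $(s_i,u^i)$, $i\geq 2$, and weights $\beta_i\ge0$ with $\beta_1=1$, such that

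$$\sum_{i\ge1}\beta_i\ell_{s_i,u^i}=0.$$

For small $\varepsilon>0$, let $\mu_s$ give mass $\varepsilon\beta_i$ to $u^i$ whenever $s_i=s$. Put the remaining mass at $(c,\dots,c)$, where $\ell_{s,u}=0$. These measures satisfy (4) on the links inside $C$.

Now restore the other links. For $s\in C$ and $r\notin C$, set $u_r=c$. For $s\notin C$, let $\mu_s$ be the product over $r\in R(s)$ of the laws of $T_r$. This is well defined because $T_r=c$ outside $C$. The whole family is consistent. Since $T_s\le c$ everywhere and $T_{s_1}<c$ with positive probability, (5) gives $\sup\text{(D1)}<Nc=\alpha^Tv^*$. ∎

**COROLLARY 3.1.** *Suppose that the links of $\Lambda$ contain a cycle and that $I$ has nonempty interior. There exist spaces $W_{sr}$ of $C^\infty$ functions, each of dimension at most $D$, giving no gap for every $\alpha$ and every system with pattern $\Lambda$ and $v^*\in I^N$, if and only if $D\ge D^*(\Lambda)$.*

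PROOF. Use Theorem 3.1 for sufficiency. For necessity, apply Theorem 3.2 to a component that contains a link and has $d(\Lambda_C)=d(\Lambda)$. ∎

The proof of Theorem 3.2 gives no estimate of the gap. For polynomial multipliers the gap can be a fixed fraction of the length of $I$.

**THEOREM 3.3.** *Let $N\ge2$ and let all $\lambda_{sr}$ equal $\lambda\in(0,1)$, so that $d=\ln N/\ln(1/\lambda)$. Take $T_s(u)=\lambda\min_ru_r$, $I=[-1,0]$ and $\alpha_s=1/N$. If the multipliers are polynomials of degree at most $D<d$, the duality gap is at least*

$$(\lambda/8)^{d/(d-D)}.$$

*In particular it is at least $\lambda^2/64$ when $D\le d/2$.*

PROOF. Here $v^*=0$. It suffices to show that $\theta(q)\ge-\gamma$, with $0<\gamma<\lambda/8$, implies $\gamma\ge(\lambda/8)^{d/(d-D)}$.

Put $p=\sum_{s,r}q_{sr}$ and $P(z)=p(-z)-\min_Ip$. Thus $P\ge0$ on $[0,1]$. Given $z\in[0,1]^N$, bound each minimum in $\theta$ by its average over the permutations of $-z$. This gives

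$$P(\lambda\max_iz_i)\le\frac1N\sum_iP(z_i)+\gamma-\lambda\max_iz_i. \tag{9}$$

Let $z_0\in[0,1]$ be a zero of $P$. Taking all coordinates equal to $z_0$ shows that $z_0\le\gamma/\lambda$. Taking the point $(z,z_0,\dots,z_0)$ then gives

$$P(\lambda z)\le P(z)/N\qquad(\gamma/\lambda\le z\le1).$$

At $z=1$, (9) also gives $P(1)\ge N(\lambda-\gamma)$. Hence $M=\max_{[0,1]}P$ is positive.

For $t\in[\gamma,1]$, choose the integer $i\geq0$ with $\lambda<t/\lambda^i\le1$. Iteration gives

$$P(t)\le N^{-i}M=\lambda^{id}M\le(t/\lambda)^dM.$$

So $0\le P\le(2\gamma/\lambda)^dM$ on $[\gamma,2\gamma]$.

A polynomial of degree at most $D$ that is bounded by one on $[-1,1]$ is bounded by $(2|x|)^D$ for $|x|\ge1$, by Chebyshev's inequality [12]. The substitution $x=(2t-3\gamma)/\gamma$ maps $[0,1]$ into $|x|\le2/\gamma$. Consequently

$$1\le(4/\gamma)^D(2\gamma/\lambda)^d\le(8/\lambda)^d\gamma^{d-D},$$

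as required. ∎

**MODEL II.** Each term of (D1) is still a nonconvex minimization. We now replace these minimizations by semidefinite conditions, under the following hypothesis.

**(S)** *Each $X_s=\{x:A_s(x)\succeq0\}$ and $Y_s=\{y:B_s(y)\succeq0\}$ is nonempty and compact. Each of the affine symmetric matrix functions $A_s,B_s$ is either diagonal or positive definite at some point. The functions $f_s,h_s,p_{sr}$ are affine in each of $x$ and $y$, and $1\le h_s\le\kappa$ on $X_s\times Y_s$.*

Append a diagonal entry $1$ to each $A_s$ and $B_s$. By Farkas' lemma or semidefinite duality [3], every affine function that is nonnegative on $X_s$ then equals $\langle Z,A_s(x)\rangle$ for some $Z\succeq0$. The same holds for $Y_s$.

Fix $s$ and omit it from the data. Let $v$ be a scalar variable, let $\Gamma,\Delta$ be symmetric matrix variables, and put

$$\Phi(x,y)=f(x,y)+\sum_rp_r(x,y)u_r-vh(x,y),$$

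$$G=\operatorname{diag}(A(x),\Gamma),\qquad G'=\operatorname{diag}(B(y),\Delta).$$

Consider the constraints

$$G\succeq0,\qquad \Phi(x,\hat y)+\langle\Gamma,B(\hat y)\rangle=0\quad\text{for all }\hat y, \tag{10}$$

$$G'\succeq0,\qquad \Phi(\hat x,y)-\langle\Delta,A(\hat x)\rangle=0\quad\text{for all }\hat x. \tag{11}$$

Condition (10) says that $x$ guarantees a ratio at most $v$. Condition (11) is the dual constraint, with $v$ as a variable, as in Model I of [5]. By the minimax theorem, the two can be satisfied together exactly when $v=T_s(u)$. The identities are affine in $\hat y$ and $\hat x$. Denote their coefficients by $E_i$ and $F_j$ respectively.

Fix an even $k\ge2$, and put $R_0=R(s)\cup\{0\}$ and $u_0=v_0^*=0$. Let $z_{rr'}$ be the vector of monomials of degree at most $k$ in $v,u_r,u_{r'}$. Let $Q_s$ be the cone of polynomials

$$\sum_{r,r'\in R_0}\langle Z_{rr'},\,G\otimes G'\otimes z_{rr'}z_{rr'}^T\rangle+\sum_iE_i\sigma_i+\sum_jF_j\tau_j,\qquad Z_{rr'}\succeq0.$$

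Here each $\sigma_i$ is a sum of products of an affine function of $(y,\Delta)$ with a monomial of degree below $2k$ in $v$ and one $u_r$. The $\tau_j$ are defined likewise, with $(x,\Gamma)$ in place of $(y,\Delta)$. Every member of $Q_s$ is nonnegative on the solutions of (10) and (11).

The second dual has as variables numbers $\gamma_s$ and polynomials $q_{sr}$ of degree at most $2k$:

$$\text{(D2)}\qquad\sup\sum_s\gamma_s\quad\text{subject to}\quad \alpha_sv+\sum_{r\in R(s)}q_{sr}(u_r)-\sum_{t:\,s\in R(t)}q_{ts}(v)-\gamma_s\in Q_s\quad\text{for all } s.$$

This is a semidefinite program of size polynomial in $k$ and the dimensions of the data. Its value is at most that of (D1) with polynomials of degree $2k$.

The feasible points of its conic dual are the *moment families*. These consist of linear functionals $L_s$, nonnegative on $Q_s$, such that $L_s(1)=1$ and $L_s(u_r^j)=L_r(v^j)$ for every link and every $j\le2k$. Evaluation at a solution of the system gives one such family.

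**THEOREM 3.4.** *Assume (S), and let $k\ge2$ be even with*

$$18k^2\kappa^2\rho(\Lambda^{(2k)})<1. \tag{12}$$

*Then (CP) and (D2) have equal values. Every moment family satisfies $L_s(v)=v_s^*$, and $(L_s(x),L_s(y))$ is a saddle point of the ratio defining $T_s(v^*)$. Condition (12) holds for some*

$$2k=d+O\Big(\frac1{1-\lambda}\ln\frac{\kappa(d+2)}{1-\lambda}\Big),$$

*with an absolute implied constant. If instead $2k<d$, then (D2) has a gap for some system with pattern $\Lambda$ satisfying (S) with $\kappa=1$.*

PROOF. Put $K=18k^2\kappa^2$, $e=v-v_s^*$ and $w_r=u_r-v_r^*$. Write $\lambda_r=\lambda_{sr}$ and $\lambda_0=0$. The main step is to show that

$$\Psi_s:=K\sum_{r\in R(s)}(\lambda_rw_r)^{2k}-e^{2k}\in Q_s. \tag{13}$$

Let $(x^*,\Gamma^*,y^*,\Delta^*)$ solve (10) and (11) at the values $v^*$. Let $\Phi^*$ be $\Phi$ with these values substituted for $u$ and $v$. Put $\pi_r=p_r/\lambda_r$ for $r\in R(s)$, and $\pi_0=h-\sum_{r\in R(s)}\pi_r$. These functions are nonnegative on $X_s\times Y_s$ by (1), and

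$$\Phi^*-\Phi=\sum_{r\in R_0}\pi_r\,(e-\lambda_rw_r). \tag{14}$$

Define $P=(\Phi^*-\Phi)(x,y^*)$ and $P'=(\Phi-\Phi^*)(x^*,y)$. Then $P=g-E$ and $P'=g'+F$, where

$$g=\langle\Delta^*,A(x)\rangle+\langle\Gamma,B(y^*)\rangle,\qquad E=\Phi(x,y^*)+\langle\Gamma,B(y^*)\rangle,$$

$$g'=\langle\Gamma^*,B(y)\rangle+\langle\Delta,A(x^*)\rangle,\qquad F=\Phi(x^*,y)-\langle\Delta,A(x^*)\rangle.$$

The polynomials $g$ and $g'$ are inner products of $G$ and $G'$ with constant positive semidefinite matrices. Moreover $E$ and $F$ are linear combinations of the $E_i$ and of the $F_j$. Since $PP'=gg'-EP'+Fg$, we have $e^{2k-2}PP'\in Q_s$. With $a_r=\pi_r(x,y^*)$ and $b_r=\pi_r(x^*,y)$, identity (14) turns this into

$$-\sum_{r,r'\in R_0}a_rb_{r'}\,e^{2k-2}(e-\lambda_rw_r)(e-\lambda_{r'}w_{r'})\in Q_s. \tag{15}$$

The cone $Q_s$ contains any product of an affine function nonnegative on $X_s$, an affine function nonnegative on $Y_s$, and a sum of squares of degree at most $2k$ in $v,u_r,u_{r'}$. Apply Lemma 2.2 to $(e,\lambda_rw_r,\lambda_{r'}w_{r'})$, multiply by $a_rb_{r'}$, sum over $r,r'$, and add $2k^2$ times (15). The result is

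$$9k^2\sum_{r\in R(s)}(a_rb+ab_r)(\lambda_rw_r)^{2k}-ab\,e^{2k}\in Q_s,$$

where $a=h(x,y^*)$ and $b=h(x^*,y)$. Now

$$ab-1=(a-1)b+(b-1),\qquad \kappa^2-a_rb=\kappa(\kappa-a_r)+a_r(\kappa-b),$$

and $\kappa^2-ab_r$ decomposes in the same way. Each term is a product of affine functions nonnegative on $X_s$ and on $Y_s$. Adding the corresponding members of $Q_s$ proves (13).

By (12) there is a positive vector $\omega$ with $\omega_r-K\sum_s\omega_s\lambda_{sr}^{2k}=1$ for all $r$. For $M>0$ take

$$q_{sr}(z)=MK\omega_s\lambda_{sr}^{2k}(z-v_r^*)^{2k},\qquad\gamma_s=\alpha_sv_s^*-\varepsilon.$$

The polynomial in the $s$th constraint of (D2) becomes

$$M\omega_s\Psi_s+(\varepsilon+\alpha_se+Me^{2k}).$$

For fixed $\varepsilon>0$ and large $M$, the bracket is nonnegative on $R$ and hence is a sum of squares. So this point is feasible. Letting $\varepsilon\downarrow0$ and using weak duality proves that the values are equal.

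Next let $(L_s)$ be a moment family, and put $m_s=L_s(e^{2k})\ge0$. By (13), $m\le K\Lambda^{(2k)}m$, so $m=0$ by (12). For every $\varepsilon>0$, the polynomial $\varepsilon+Mz^{2k}-z^2$ is a sum of squares when $M$ is large. Hence $L_s(e^2)=L_s(w_r^2)=0$.

Let $\phi$ be affine with $0\le\phi\le\kappa$ on $X_s$, and let $w$ be $e$ or some $w_r$. Then $0\le L_s(\phi w^2)\le\kappa L_s(w^2)=0$. Since $L_s(\phi(w+t)^2)\ge0$ for all real $t$, it follows that $L_s(\phi w)=0$. In particular $L_s(v)=v_s^*$.

We have $L_s(G)\succeq0$, so $\bar x=L_s(x)$ lies in $X_s$. For $\hat y\in Y_s$, (14) and the preceding paragraph give

$$\Phi^*(\bar x,\hat y)=L_s(\Phi(x,\hat y))=-\langle L_s(\Gamma),B(\hat y)\rangle\le0.$$

Symmetrically, $\bar y=L_s(y)$ lies in $Y_s$ and $\Phi^*(\hat x,\bar y)\ge0$ on $X_s$. This is the saddle point property.

The estimate for $2k$ follows from $\rho(\Lambda^{(2k)})\le\exp(-(1-\lambda)(2k-d))$, a consequence of (3). The last assertion follows from Theorem 3.2, because the value of (D2) is at most that of (D1). ∎

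**REMARK 1.** By (5), Model I already uses the exact convex hull at each node. Theorem 3.2 therefore applies to every convex relaxation whose nodes communicate only through the chosen functions of single values. It gives no bound for the dense moment hierarchy or for reformulations that do not separate the nodes. Its examples, which have one decision maker, can themselves be solved by linear programming.

**REMARK 2.** The multiplier spaces must be chosen before the data. If $v^*$ is known, the single function $(z-v_r^*)^D$, with $D>d$ even, suffices on the link $(s,r)$. Theorems 3.1 and 3.4 assert equality of values, and do not assert that the dual supremum is attained.

## 4. Special Cases

(1) If $N=1$ and there is no link, (CP) with $\alpha=1$ is the problem of [5] on a compact feasible set. Under (S), condition (12) holds with $k=2$.

(2) Let $X_s,Y_s$ be simplices and $h_s=1$, and let $p_{sr}$ be $\beta$ times a transition probability. Then $v^*$ is the value of a discounted stochastic game [15]. If each state has at most $b$ possible successors, then $d\le\ln b/\ln(1/\beta)$, with equality if every state has exactly $b$. Thus both models are exact at a degree independent of the number of states. For fixed $b$, $\beta$ and numbers of actions, (D2) has size $O(N)$. As an example, for any pattern with two links leaving each node and all ratios $0.9$, we have $d\approx6.58$. Eight multipliers per link always suffice in Model I, and no choice of seven smooth ones does.

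(3) Consider a finite stochastic game with discount factor $\beta$, transition probabilities $P_{sr}$, stage costs $c_s$ and stage durations $1\le\tau_s\le\bar\tau$. For stationary strategies $x,y$, let $f(x,y)$ and $h(x,y)$ be the expected discounted cost and duration from state $1$. The problem $\min_x\max_yf/h$ has the form studied in [5], but in general lacks the convexity assumed there. Define a system by

$$f_s=c_s,\qquad h_s=1,\qquad p_{sr}=\beta P_{sr}+(1-\beta)(1-\tau_s/\bar\tau)\,\delta_{r1}.$$

It satisfies (1) with ratio $1-(1-\beta)/\bar\tau$ on each link, and it satisfies (S). Put $\vartheta=(1-\beta)v_1^*/\bar\tau$. Substitution shows that the vector $(v_s^*-v_1^*)_s$ solves Shapley's equations for the stage costs $c_s-\vartheta\tau_s$. Its first entry is zero, so $\min_x\max_y(f-\vartheta h)=0$, and $\vartheta$ is the optimal ratio. Theorems 3.1 and 3.4 therefore give concave duals without a gap for this nonconvex fractional minimax problem.
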